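# Logarithmic Scaling Laws for Test-Time Compute When a Pairwise Judge Can Recognize Progress

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a large language model (LLM) generates a correct solution with probability at least $p$, and prefers any correct solution to any incorrect one with probability at least $1/2+\Delta$. Chen et al. showed that a tournament among about $1/p$ samples then finds a correct solution. We show that, if the LLM can continue from a prefix, the factor $1/p$ can be replaced by the cost of *recognizing progress*. Roughly, let $R$ be a number of completions that suffices, from any viable prefix, to obtain one that the judge prefers to all attempts that never doubled that prefix's chance of success. One can always take $R=1/p$, and $R$ can be constant while $p$ is exponentially small.

For solutions of $H$ tokens, we give an algorithm that succeeds with constant probability using
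$$\tilde O\big(R\,\log(1/p)\,\log H/\Delta^2\big)$$
calls. Its failure probability then decays almost exponentially with further compute. It compares only complete solutions, and needs no verifier, step boundaries or transitive preferences. We prove a matching worst-case lower bound, up to factors polylogarithmic in the bound itself, for sufficiently small $p$, $H\ge\log(1/p)+1$, $R\ge4$, $\Delta\le1/4$ and large alphabets. The results are theoretical, and the hidden polylogarithmic factors are large.

## 1 Introduction

Repeated sampling is the simplest way to spend test-time compute [2], and it requires some way of choosing among the samples. Chen et al. [1] proved that the LLM can make this choice itself: a small advantage $\Delta$ in pairwise comparisons lets a knockout tournament extract a correct solution whenever one has been sampled. On hard problems, however, a correct solution may never be sampled. The success probability $p$ of a single attempt typically decays exponentially with the number of difficult steps.

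**Goal of this work.** We ask how much compute is really needed when the only feedback is the one used in [1], namely noisy comparisons of complete solutions. We add a single ability, which autoregressive models already have: continuing from a prefix.

**Definition 1.1.** An *outcome-only algorithm* makes two kinds of calls. A *generation call* completes a prefix, possibly empty, of a previously generated solution. A *comparison call* picks one of two complete generated solutions. The algorithm outputs a generated solution, and its cost is the total number of calls.

**Limitations of existing methods.** Any method that samples only from the empty prefix, including best-of-$N$, majority voting and both tournaments of [1], needs $\Omega(1/p)$ calls when one attempt succeeds with probability $p$. Known ways around this barrier use extra information, such as a given decomposition into sub-problems [1, Appendix A], local critics [6], or numerical values of partial solutions [4, 5].

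Without such information, the obstacle is deciding *where to rewind*. LLMs are much better at repairing an error than at locating it [3]. A cut made too late keeps the error, a cut made too early discards the progress, and trying every cut costs a factor of the solution length $H$. A comparison of two complete solutions does not name any position.

**Main contributions.** Throughout, we keep the two assumptions of the knockout analysis in [1]. Logarithms are in base 2, and $\tilde O(x)$ hides a factor polylogarithmic in $x$.

- *Errors need not be located* (Theorem 2.3). Suppose that a correct solution can be reached by $S$ improvements that the judge recognizes, each having probability $q$ from some unknown cut. Then a *gauntlet-style algorithm* succeeds with $\mathrm{poly}(S)\cdot\tilde O(\log H/(q\Delta^2))$ calls.
- *A logarithmic scaling law* (Theorem 3.3). Suppose that, from any prefix with success probability at least $p$, the judge recognizes a doubling of that probability in a $1/R$ fraction of completions (Assumption 3.1). Then $\tilde O(X)$ calls suffice, where
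$$X=\frac{R\,\log(1/p)\,\log H}{\Delta^2}.$$
The condition always holds with $R=1/p$. It holds with $R=2/q$ for a hidden chain of sub-problems with fixed success rates at least $q$, if the judge favors the solution that gets further. In that case the near-linear workflow guarantee of [1] is attained without knowing the workflow.
- *Optimality* (Theorem 4.1). If $p\le X^{-10}$, $H\ge\log(1/p)+1$, $R\ge4$ and $\Delta\le1/4$, every outcome-only algorithm needs $\Omega(X/\log^3X)$ calls on some such instance over a large alphabet. The four factors in $X$ are thus necessary simultaneously.

## 2 A gauntlet-style algorithm

The algorithm has an integer parameter $M$ and a parameter $q\in(0,1]$, which determine
$$K=\lceil M/\Delta^2\rceil,\quad n=\lceil M^{14}/q\rceil,\quad J=\lceil\log(4M^6n)\rceil,\quad m=32M\,2^J.$$

A *match* between two solutions consists of $K$ comparisons and is decided by majority, with ties broken by a coin. A *gauntlet* processes a stream of *entrants* and keeps a list of *champions*, initially empty. Each entrant plays a match against every champion, and joins the list if it wins them all. The gauntlet ends when the stream ends or the list has $3M$ members.

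A *run* from a prefix $u_0$ keeps a set $U$ of prefixes, called *checkpoints*. It starts with $U=\{u_0\}$ and performs $M$ rounds, each with two stages.

1. *Selection.* Hold a new gauntlet on $n$ entrants. Each entrant is a completion of a uniformly random member of $U$, called its *base*.
2. *Localization.* For each champion $z$ of this gauntlet, with base $u$, and each $\theta\in\{1,1/2,\dots,2^{-J}\}$, do the following.
   - Set $a=|u|$ and $s=H$.
   - While $s-a>1$, *probe* $t=\lfloor(a+s)/2\rfloor$. That is, generate $m$ completions of $z_{\le t}$ and play each against the champions that preceded $z$ in this gauntlet. If at least $\theta m$ of them win all their matches, the probe is *high* and we set $s=t$. Otherwise it is *low* and we set $a=t$.
   - Add $z_{\le s}$ to $U$.

The gauntlet-style algorithm performs one run from the empty prefix. It returns the winner of a knockout tournament of matches among all the champions.

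**Formal notations.** Fix the input problem. Solutions are strings of $H\ge2$ tokens over a finite alphabet, padded if necessary, and we consider only strings of positive probability. A string counts as a prefix of itself. A generation call at $u$ returns $y\sim\pi(\cdot\mid u)$, the generator's distribution conditioned on the prefix $u$.

A comparison of $y$ and $z$ picks $y$ with probability $W(y,z)$. After randomizing the presentation order and breaking ties by a coin, $W(y,z)+W(z,y)=1$. Calls use independent randomness. We write $y\succ z$ if $W(y,z)\ge1/2+\Delta$. This relation need not be transitive.

### 2.1 Analysis of success probability

The first assumption is that of [1].

**Assumption 2.1.** A solution drawn from $\pi$ is correct with probability at least $p\in(0,1/2]$. Moreover, $y\succ z$ whenever $y$ is correct and $z$ is incorrect.

The second says that useful cuts exist. It says nothing about where they are.

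**Assumption 2.2.** There are sets of solutions $A_i,G_i$ for $1\le i\le S$, unknown to the algorithm, such that $G_S$ is the set of correct solutions and:

1. $y\succ z$ for all $y\in A_i$ and $z\notin G_i$;
2. $\pi(A_1)\ge q$, and for $i\ge2$ every $y\in G_{i-1}$ has a prefix $u$ with $\pi(A_i\mid u)\ge q$.

We call these sets a *ladder*. The solutions in $G_i$ have reached rung $i$, and those in $A_i$ have reached it convincingly. The judge may be systematically wrong on every pair not covered by the two assumptions. Example B.1 gives a simple special case.

**Theorem 2.3.** *There is an absolute constant $M_0$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold and*
$$M\ge\max\{M_0,\ S,\ \log(1/q),\ \log\log H\}.\tag{1}$$
*Then the gauntlet-style algorithm returns a correct solution with probability at least $3/4$, using $O\big(M^{26}\log H/(q\Delta^2)\big)$ calls.*

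The proof is in Appendix A.1. Its main idea is as follows. Along a champion $z$, let $Q_t$ be the probability that a completion of $z_{\le t}$ passes the test that $z$ passed. We can estimate $Q_t$, but it is not monotone, and it may largely reflect the judge's biases.

However, $Q_t$ is proportional to the *likelihood ratio* between the law of a champion's prefix and the law of an ordinary prefix. Over a stretch where $Q_t$ barely grows, a champion looks like an ordinary sample. Whatever it achieved in that stretch can therefore be reproduced by modest resampling, even if the judge never noticed it. One checkpoint per doubling of $Q_t$ is enough.

### 2.2 Analysis of computational efficiency

For $M_0$ large enough, (1) implies $n\le2^{2M}$, $J+1\le2M$ and $\lceil\log H\rceil\le2^M$. A run therefore has at most $Mn$ entrants, $3M^2$ champions, $7M^3$ checkpoints and $6M^3\lceil\log H\rceil$ probes.

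Each probe uses $m=O(M^{21}/q)$ completions. Each completion or entrant costs at most $1+3MK=O(M^2/\Delta^2)$ calls. Multiplying gives the cost in Theorem 2.3, which also dominates the cost of the final tournament.

## 3 A multi-epoch gauntlet-style algorithm

We now use a ladder defined by the generator itself, and make the cost nearly linear in its length.

**The proposed algorithm.** Given $p$, $\Delta$ and $R\ge1$, and a large absolute integer constant $b_0$, set
$$k=\lceil\log(1/p)\rceil,\quad b=\max\{b_0,\lceil\log(Rk\log H)\rceil\},\quad M=30b^2,\quad q=\frac1{RM^{10}}.$$
Start with a pool $P$ containing only the empty prefix, and repeat the following *epoch* $k$ times.

1. Perform $M$ independent runs from each prefix in $P$. Let $Y$ be the list of all their entrants.
2. Hold a gauntlet on $M|Y|$ independent uniform draws from $Y$. *Retain* the runs that produced the champions of this gauntlet.
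3. Replace $P$ by the union of the checkpoint sets of the retained runs.

Finally, return the winner of a knockout tournament of matches among the champions of all runs.

**Analysis of success probability.** The *value* $V(u)$ of a prefix is the probability that its completion is correct. Define
$$\mathrm{peak}(z)=\max_{0\le t\le H}V(z_{\le t}).$$
The peak measures how close an attempt came to succeeding. The algorithm observes neither values nor peaks.

**Assumption 3.1.** For every prefix $u$ with $V(u)\ge p$, a completion $y\sim\pi(\cdot\mid u)$ has the following property with probability at least $1/R$:
$$y\succ z\quad\text{for every incorrect }z\text{ with }\mathrm{peak}(z)<2V(u).$$

**Remark 3.2.** Under Assumption 2.1, every correct completion has this property. Assumption 3.1 therefore always holds with $R=1/p$, and the smallest valid $R$ is a parameter of every instance covered by the knockout theorems of [1].

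It can be far smaller than $1/p$. Suppose that one token raises the value by a factor of at most $\beta$, and that the judge notices a factor of $\kappa$ between peaks. Then $R=2\beta\kappa$ is valid, whatever $p$ and $H$ are (Example B.3).

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $\Gamma=R\log(1/p)\log H$. For an absolute constant $C$, the multi-epoch algorithm returns a correct solution with probability at least $3/4$, using at most $C\Delta^{-2}\,\Gamma\log^C(2\Gamma)$ calls.*

*For any $\delta\le1/4$, a knockout tournament among independent copies has failure probability at most $\delta$, and uses at most*
$$\frac{C\log(1/\delta)}{\Delta^2}\Big(\Gamma\log^C(2\Gamma)+\log\log(1/\delta)\Big)$$
*calls in total.*

The proof is in Appendix A.2. The difficulty is that localization occasionally fails. This can leave a champion that the judge likes but that has no useful checkpoint. We show that each such failure loses little progress, and that a run contains few of them. Every epoch thus gains more than it loses.

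## 4 A matching lower bound

The product $R\log(1/p)\log H/\Delta^2$ cannot be replaced by a sum, or improved by more than a factor polylogarithmic in itself.

**Theorem 4.1.** *Let $R\ge4$, $\Delta\le1/4$, $p\le1/2$ and $H\ge\log(1/p)+1$. Put $X=R\log(1/p)\log H/\Delta^2$ and suppose that $p\le X^{-10}$. Consider an outcome-only algorithm that makes at most $T$ calls. Suppose that it succeeds with probability at least $1/2$ on every instance of length $H$, over any finite alphabet, that satisfies Assumptions 2.1 and 3.1. Then*
$$T\ge cX/\log^3X$$
*for an absolute constant $c>0$.*

The proof is in Appendix A.3. In the hard instance, the algorithm must learn nearly $\log(1/p)\log H$ bits about the difficult tokens. Only about one solution in $R$ reveals anything about them, and each solution takes about $1/\Delta^2$ comparisons to screen.

Some smallness condition on $p$ is necessary, since the knockout algorithm of [1] uses $\tilde O(1/(p\Delta^2))$ calls for every $H$.

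## 5 Related works

The closest work is [1], from which we take the comparison model, Assumption 2.1 and the final tournament. Sunkaraneni et al. [6] analyze stepwise search with local critics and comparators on a given state system. Azarmehr et al. [9] characterize optimal rewinding in a Markov chain with observed states, and show that rewinding can save an exponential factor.

Rohatgi et al. [4] and Golowich et al. [5] use an approximate value function on prefixes, and their numbers of calls are polynomial in $H$. They solve the harder problem of sampling, and their calls generate single actions, so the bounds are not directly comparable with ours.

Karan and Du [7] resample from uniformly random cuts. Zhou et al. [8] choose cuts by entropy, and remove the dependence on length in a stylized model where entropy identifies the decision points. Our guarantees need no such signal, and they apply when every token has the same entropy.

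Several ingredients are borrowed. Reaching a rare event through intermediate levels is the idea of multilevel splitting [12] and of "go with the winners" [13], both of which observe the progress of partial trajectories. A gauntlet builds a chain in the sense of Banks [15], and Lemma A.1 is a sampled form of the classical halving argument for dominating sets in tournaments [14]. Bisection with rollouts is used to label reasoning steps in [10, 11], where the correct answer is known. The tournament with doubling match lengths is due to Leucci and Liu [16]. Our hard instance is a relative of the LeadingOnes problem [17].

To our knowledge, the localization guarantee (Lemma A.2), and the resulting upper and lower bounds for outcome-only algorithms, are new.

## 6 Limitations and future work

We chose parameters to keep the proofs short. The resulting exponents are very large: the logarithm in Theorem 3.3 appears to the power 82. The algorithms are not practical as stated, and we report no experiments. Like [1], we count calls, each of which may generate up to $H$ tokens.

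An improvement over $1/p$ requires a judge that gives some partial credit to incorrect solutions. How small $R$ is for real LLMs is an empirical question. Assumption 3.1 is also a worst-case condition over prefixes and opponents, and an average-case version would be valuable. We do not know whether Theorem 2.3 can be made nearly linear in $S$ for arbitrary ladders.

## Structure of the appendix

Appendix A proves the three theorems. Appendix B verifies the assumptions in three examples.

## A Proofs of main theorems

We use three standard facts.

**(V)** *Ville's inequality.* If a nonnegative supermartingale has value $x$ at a stopping time, its conditional probability of being at least $x'>0$ then or later is at most $x/x'$.

**(U)** If each of $N$ successive trials succeeds with conditional probability at most $\varepsilon$, then at least $b$ succeed with probability at most $(N\varepsilon)^b$. This is a union bound over sets of $b$ trials.

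**(K)** Let $\overline W(y,z)$ be the probability that $y$ wins a match against $z$. Then $\overline W(y,z)+\overline W(z,y)=1$, and Hoeffding's inequality gives $\overline W(y,z)\ge1-e^{-2M}$ when $y\succ z$. Hence, under Assumption 2.1, a knockout tournament on $N$ solutions that include a correct one fails with probability at most $\lceil\log N\rceil e^{-2M}$. As in [1], this follows by tracing the path from a correct leaf to the root.

### A.1 Proof of Theorem 2.3

We first show that a gauntlet captures any recognizable improvement.

**Lemma A.1.** *Hold a gauntlet on $N\le2^{2M}$ i.i.d. entrants, each in a set $A$ with probability at least $\alpha$. Suppose that $y\succ z$ for all possible entrants $y\in A$ and $z\notin G$. With probability at least $1-e^{-\alpha N}-3\cdot2^{-M}$, some entrant is in $A$ and some champion is in $G$.*

*Proof.* Extend the gauntlet to an infinite stream with no limit on the list, and let $z_1,z_2,\dots$ be the champions. Let $\mu$ be the law of an entrant, and put
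$$g_j(y)=\prod_{i\le j}\overline W(y,z_i),\qquad a_j=\mathbb E_{y\sim\mu}\,g_j(y).$$
Given $z_1,\dots,z_j$, the next champion has law $g_j\mu/a_j$. Exchanging $y$ and $z$ in the following expectation gives
$$\mathbb E[a_{j+1}\mid z_1,\dots,z_j]=\frac1{a_j}\,\mathbb E_{y,z\sim\mu}\big[g_j(y)g_j(z)\overline W(y,z)\big]=\frac{a_j}2.$$
Thus $\mathbb E a_j=2^{-j}$. The list reaches size $3M$ within $N$ entrants with probability at most $N\,\mathbb E a_{3M-1}\le2^{1-M}$.

Except with probability $e^{-\alpha N}$, one of the first $N$ entrants is in $A$. Let $y$ be the first. It lies in $G$, because $W(y,y)=1/2$ rules out $y\succ y$. If no earlier champion is in $G$, then $y$ wins all its matches, of which there are at most $3M$, except with probability $3Me^{-2M}\le2^{-M}$. ∎

**The law of a champion.** Consider an entrant of a run, and condition on the past and on its base $u$. Let $g(y)$ be the probability that $y$ beats all current champions of the gauntlet, and let
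$$Q(v)=\mathbb E_{y\sim\pi(\cdot\mid v)}\,g(y).$$
Conditioned further on becoming a champion, the entrant has law
$$\nu(z)=\pi(z\mid u)\,g(z)/Q(u).\tag{2}$$
Write $Q_t=Q(z_{\le t})$. A probe of this champion at $t$ observes a binomial variable with parameters $m$ and $Q_t$.

Call a probe *inaccurate* if it is high while $Q_t<\theta/2$, or low while $Q_t\ge2\theta$. Since $m\theta\ge32M$, Chernoff's bounds show that this has probability at most $e^{-m\theta/6}\le e^{-5M}$. All probes of a run are therefore accurate except with probability $2^{-M}$.

Put $\theta_0=1/(M^2n)$. Call a champion a *fluke* if $Q_t<\theta_0$ for some $t\ge|u|$. By conditioning on the prefix at the first such $t$, we see that each entrant becomes a fluke with conditional probability at most $\theta_0$.

**Lemma A.2 (localization).** *Fix $u$ and $g$ as above, a set $A$ of solutions, and $\lambda>0$. There is an exceptional set $\mathcal B$ with $\nu(\mathcal B)\le2M^{-4}$ and the following property.*

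*Suppose that the champion $z\notin\mathcal B$ is not a fluke, that its probes are accurate, and that $\pi(A\mid z_{\le t})\ge\lambda$ for some $t\ge|u|$. Then $u$, or one of the checkpoints produced from $z$, is a prefix $v$ with $\pi(A\mid v)\ge\lambda/M^{10}$.*

*Proof.* Write $\Phi_t=\pi(A\mid z_{\le t})$ and $L=M^4$. Let $\tau$ be the first $t\ge|u|$ with $\Phi_t\ge\lambda$.

Under $\nu$, a token $x$ follows a prefix $v$ with probability $\pi(x\mid v)Q(vx)/Q(v)$. Hence, for any nonnegative $\pi$-martingale $F$,
$$\mathbb E_\nu\!\left[\frac{F(vx)}{Q(vx)}\,\Big|\,v\right]=\frac1{Q(v)}\sum_{x:\,Q(vx)>0}\pi(x\mid v)F(vx)\le\frac{F(v)}{Q(v)}.$$
In particular, $1/Q_t$ and $\Phi_t/Q_t$ are nonnegative $\nu$-supermartingales.

Let $\mathcal B_0$ be the event that $\tau<\infty$ and $Q_t\le Q_\tau/L$ for some $t\ge\tau$. By (V), $\nu(\mathcal B_0)\le1/L$.

For each threshold $\theta$, let $\rho_\theta$ be the first $t\ge|u|$ with
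$$Q_t\ge\theta/2\quad\text{and}\quad\Phi_t<\lambda/M^{10}.$$
Let $\mathcal B_\theta$ be the event that $\rho_\theta<\infty$ and $\Phi_t/Q_t\ge\lambda/(4L\theta)$ for some $t\ge\rho_\theta$. At time $\rho_\theta$ this ratio is below $2\lambda/(M^{10}\theta)$, so (V) gives $\nu(\mathcal B_\theta)\le8L/M^{10}$.

Let $\mathcal B$ be the union of these events. There are at most $2M$ thresholds, so
$$\nu(\mathcal B)\le M^{-4}+16M^{-5}\le2M^{-4}.$$

Now let $z$ satisfy the hypotheses. If $\tau=|u|$, take $v=u$. Otherwise choose the power of two $\theta$ with
$$2L\theta\le Q_\tau<4L\theta.$$
It is one of the thresholds, since $1\ge\theta>\theta_0/(4L)\ge2^{-J}$.

Because $z\notin\mathcal B_0$, we have $Q_t>2\theta$ for all $t\ge\tau$. In the bisection for $\theta$, every probe at such a position is therefore high. The left endpoint stays below $\tau$, so the bisection ends at some $s\le\tau$.

If $s=\tau$, we are done. Otherwise $s<H$, so $s$ was probed and found high, and $Q_s\ge\theta/2$. Suppose that $\Phi_s<\lambda/M^{10}$. Then $\rho_\theta\le s<\tau$, while $\Phi_\tau/Q_\tau>\lambda/(4L\theta)$. This puts $z$ in $\mathcal B_\theta$, a contradiction. ∎

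A *ladder from $u_0$* is defined as in Assumption 2.2, with three changes. All solutions and prefixes must extend $u_0$, the first rung requires $\pi(A_1\mid u_0)\ge q$, and $G_S$ is arbitrary.

**Lemma A.3.** *Suppose that (1) holds and there is a ladder from $u_0$. With probability at least $9/10$, a run from $u_0$ has an entrant in $A_S$ and a champion in $G_S$.*

*Proof.* Call round $i$ *ready* if, at its start, some $v\in U$ has $\pi(A_i\mid v)\ge q/M^{10}$. In a ready round, each entrant is in $A_i$ with probability at least $\alpha=q/(7M^{13})$, and $\alpha n\ge M/7$.

We exclude the following events.

- Some ready round $i\le S$ lacks an entrant in $A_i$ or a champion in $G_i$. By Lemma A.1, this has probability at most $M(e^{-M/7}+3\cdot2^{-M})$.
- Some probe is inaccurate or some champion is a fluke. This has probability at most $2^{-M}+Mn\theta_0=2^{-M}+1/M$.
- Some champion lies in its exceptional set for $(A,\lambda)=(A_i,q)$, for some $i\le S$. By (2), this has probability at most $3M^2\cdot M\cdot2M^{-4}=6/M$.

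The total is at most $1/10$ when $M_0$ is large. We show by induction that all rounds $i\le S$ are then ready.

Call a prefix $v$ extending $u_0$ *promising* for round $i$ if $\pi(A_i\mid v)\ge q$. If $u_0$ is promising, the round is ready. This covers $i=1$.

Otherwise, round $i-1$ produced a champion in $G_{i-1}$, and that champion has a promising prefix. Let $z$ be the earliest champion with a promising prefix. Its base is $u_0$ or a prefix of an earlier champion, so the promising prefix of $z$ is longer than its base. Lemma A.2 now supplies the required checkpoint by the end of round $i-1$. ∎

Theorem 2.3 follows from Lemma A.3, fact (K) and the count in Section 2.2. ∎

### A.2 Proof of Theorem 3.3

Take $b_0$ large enough that (1) holds with $S=M$ and that the numerical estimates below are valid. Put $d=5b$ and $D=2bd$, so that
$$M>2D+d.\tag{3}$$

**Levels.** Let $\lambda_j=\min\{2^jp,1\}$ for $0\le j\le k$. Then $2^{j-1}p<\lambda_j\le2^jp$ and $\lambda_k=1$. The *level* $\ell(u)$ is the largest $j$ such that some prefix of $u$ has value at least $\lambda_j$. Levels cannot decrease when a prefix is extended. A solution has level $k$ exactly when it is correct.

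Define
$$\mathcal Y_j=\{y:\ y\succ z\text{ for every solution }z\text{ with }\ell(z)<j\}.$$
Each $\mathcal Y_j$ contains all correct solutions. By Assumption 3.1,
$$j<k\ \text{ and }\ V(u)\ge\lambda_j\quad\Longrightarrow\quad\pi(\mathcal Y_{j+1}\mid u)\ge1/R.\tag{4}$$

Call $u$ a *foothold for $j$*, where $j<k$, if $\ell(u)\le j$ and $\pi(\mathcal Y_{j+1}\mid u)\ge q$. Such a prefix has a ladder with $M$ rungs, given by the completions of $u$ in
$$A_i=\mathcal Y_{j_i},\qquad G_i=\{y:\ell(y)\ge j_i\},\qquad j_i=\min\{j+i,k\}.\tag{5}$$
To check this, let $i\ge2$ and $y\in G_{i-1}$. If $y$ is correct, then $y$ itself is the required prefix. Otherwise $j<j_{i-1}<k$. Then $y$ has a prefix longer than $u$ with value at least $\lambda_{j_{i-1}}$, and (4) applies to it.

**Little progress is lost in a run.** The *height* of a run is the largest level of its champions. Every checkpoint is a prefix of a champion, so its level is at most the height.

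**Lemma A.4.** *A run from any prefix $u_0$ has both of the following properties with probability at least $1-2^{1-3b}$.*

*(a) The level of each entrant exceeds the level of its base by at most $d$.*

*(b) If its height $h$ satisfies $\ell(u_0)+D<h<k$, some checkpoint is a foothold for some $j\ge h-D$.*

*Proof.* Consider a base of level $j$ with $j+d+1\le k$, since otherwise (a) is automatic. Its value is below $2^{j+1}p$, whereas $\lambda_{j+d+1}>2^{j+d}p$. By (V), its completion violates (a) with probability at most $2^{1-d}$. There are at most $2RM^{25}$ entrants and $R\le2^b$, so (a) fails with probability at most $2^{-3b}$.

Call a champion with base $u$ *spoiled* if it lies in the exceptional set of Lemma A.2 for $(\mathcal Y_{j+1},1/R)$, for some $j<k$ with $\ell(u)<j\le\ell(u)+d$. This has conditional probability at most $2dM^{-4}$.

We have $3M^2\cdot2dM^{-4}\le1/M$ and $Mn\theta_0=1/M$. By (U), except with probability $2M^{-b}$, there are fewer than $b$ spoiled champions and fewer than $b$ flukes. All probes are accurate except with probability $2^{-M}$. These failure probabilities sum to at most $2^{1-3b}$, and we now assume that none of the failures occurs.

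Call a champion a *record* if its level exceeds $\ell(u_0)$ and the levels of all earlier champions. By (a), each record raises the running maximum by at most $d$. If $h>\ell(u_0)+2bd$, there are thus more than $2b$ records. One of the last $2b$, say $z$, is neither spoiled nor a fluke.

Its level $j$ satisfies $h-D\le j<k$, and its base $u$ satisfies $\ell(u)<j\le\ell(u)+d$. So $z$ has a prefix longer than $u$ with value at least $\lambda_j$. By (4) and Lemma A.2, some checkpoint $v$ that is a prefix of $z$ has $\pi(\mathcal Y_{j+1}\mid v)\ge q$. Since $\ell(v)\le\ell(z)=j$, it is a foothold for $j$. ∎

**Every epoch makes progress.** At most $3M$ runs are retained per epoch, so $|P|\le21M^4$. The total number of runs is at most $21kM^5\le2^{2b}$. Hence all runs satisfy Lemma A.4 except with probability $2^{1-b}$.

If the empty prefix has level $k$, every solution is correct. Otherwise we maintain the following invariant until some run has a correct champion.

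> After $e$ epochs there is an integer $h$ with $e\le h<k$ such that all prefixes in $P$ have level at most $h$, and $P$ contains a foothold for some $j\ge h-D$.

By (4), it holds initially with $h=j$ equal to the level of the empty prefix.

Suppose that it holds at the start of an epoch. Apply Lemma A.3 to the ladder (5). Except with probability $10^{-M}$, one of the $M$ runs from the foothold has an entrant in $\mathcal Y_{j_M}$ and a champion of level at least $j_M$. If any run has a correct champion, we are done. Otherwise all heights are below $k$, and $j_M=j+M$.

Next apply Lemma A.1 to the gauntlet on $Y$, with $\alpha=1/|Y|$. Its stream has length $M|Y|\le42RM^{31}\le2^{2M}$. Except with probability $4\cdot2^{-M}$, it has a champion of level at least $j+M$. By Lemma A.4(a) and (3), the run that produced this solution has height at least
$$j+M-d\ \ge\ h-D+M-d\ >\ h+D.$$

Let $h'$ be the largest height of a retained run, so that $h+D<h'<k$. All prefixes in the new pool have level at most $h'$. A retained run of height $h'$ started from level at most $h$. By Lemma A.4(b), it contributes a foothold for some $j'\ge h'-D$. This restores the invariant.

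The invariant cannot hold after $k$ epochs, so some run has a correct champion. By (K), the overall failure probability is at most
$$2^{1-b}+5k\,2^{-M}+\lceil\log(63kM^7)\rceil e^{-2M}\le1/4.$$

**Cost.** Each run costs $O(M^{36}R\log H/\Delta^2)$ calls, by Section 2.2. The runs dominate the other steps, so the total is
$$O\big(M^{41}Rk\log H/\Delta^2\big)=O\big(\Delta^{-2}\,\Gamma\log^{82}(2\Gamma)\big).$$

**Amplification.** Following [16], take $N=2^I$ independent outputs, where $I=\lceil\log\log(1/\delta)\rceil$. Hold a knockout tournament whose matches in round $i$ use $\lceil2^{i+1}/\Delta^2\rceil$ comparisons.

Let $\varepsilon_i$ be the probability that a winner of round $i$ is incorrect. Then $\varepsilon_0\le1/4$ and
$$\varepsilon_i\le\varepsilon_{i-1}^2+e^{-2^{i+2}}.$$
By induction $\varepsilon_i\le2^{-2^i-1}$, so $\varepsilon_I\le\delta$. The tournament costs $O(NI/\Delta^2)$ calls, and $N\le2\log(1/\delta)$. ∎

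### A.3 Proof of Theorem 4.1

Write $k_0=\log(1/p)$. The hypotheses give $X\ge64k_0\ge64$ and $k_0\ge10\log X$. We may assume that $1\le T\le X$. Set
$$R_0=\lfloor R/2\rfloor,\quad w=\lceil3\log X\rceil,\quad r=\Big\lfloor\frac{k_0-\log R_0}{w}\Big\rfloor,\quad N=\Big\lfloor\frac{H-1}{rw}\Big\rfloor.$$
Then $R_0\ge\max\{2,R/3\}$, $w\le4\log X$, $k_0/2\le rw\le k_0$ and $N\ge1$.

**A random instance.** The generator outputs independent uniform tokens from an alphabet whose size is a large multiple of $2R_0$. Divide the first $rNw$ positions into $r$ blocks, each made of $N$ *slots* of $w$ consecutive positions. In each block, independently choose one uniformly random slot to be *hard*.

For each position before $H$, declare an independent uniformly random half of the alphabet *good*. For position $H$, declare a uniformly random $1/R_0$ fraction of the alphabet to be *flags*.

The *progress* of a solution is the number of hard positions, read in order, that hold good tokens before the first one that does not. A solution is correct if it is flagged and has progress $rw$. Its *score* is one plus its progress if it is flagged, and zero otherwise. The judge picks the higher score with probability $1/2+\Delta$, and tosses a fair coin on equal scores.

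One attempt succeeds with probability $p_0=2^{-rw}/R_0\ge p$, so Assumption 2.1 holds.

To check Assumption 3.1, consider an incomplete prefix of positive value that has passed $j$ hard positions. Its value is $2^jp_0$. The incorrect solutions with peak below $2^{j+1}p_0$ are those with progress at most $j$. With probability at least $1/(2R_0)\ge1/R$, a completion is flagged and has progress at least $\min\{j+1,rw\}$. It then outscores all those solutions. Complete prefixes of positive value are correct, so the assumption holds for them too.

**Independent labels.** Discard generation calls whose input is already complete. Draw in advance a token for each call $t\le T$ and each position, to be used if that call generates that position.

As the alphabet grows, the labels of these $TH$ tokens become independent of the tokens and of each other, in total variation. At a loss of $0.01$ in success probability, we may therefore assume exact independence. The goodness indicators $\xi_{t,s}$ are then fair bits, and the flag $F_t$ of the $t$-th solution is Bernoulli with mean $1/R_0$.

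Let $\mathbb P$ denote this experiment, and let $\Xi$ consist of the hard slots and all the $\xi_{t,s}$. Under $\mathbb P$, the algorithm succeeds with probability at least $0.49$.

**Few flagged solutions are examined closely.** Let $c_t$ be the number of comparisons involving solution $t$. Put
$$n_0=\Big\lceil\frac1{100\Delta^2\ln X}\Big\rceil,\qquad Z=\sum_tF_t\min\{c_t,n_0\}.$$

Fix $t$ and $j\le n_0$. The event $\{c_t\ge j\}$ is decided before the $j$-th comparison of solution $t$ is answered. Condition on $\Xi$ and the other flags, and compare the histories up to that time under $F_t=1$ and $F_t=0$. No other solution inherits this flag, because it is the last token.

The log-likelihood ratio therefore has at most $n_0-1$ terms. Each compares two Bernoulli laws with means in $[1/2-\Delta,1/2+\Delta]$. Each is thus at most $5\Delta$ in absolute value, and has conditional mean at most $22\Delta^2$ under $F_t=1$. The means sum to at most 1. By the Azuma–Hoeffding inequality, the log-likelihood ratio exceeds 2 with probability at most $X^{-2}$. Hence
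$$\mathbb P(c_t\ge j\mid F_t=1)\le e^2\,\mathbb P(c_t\ge j\mid F_t=0)+X^{-2}\le2e^2\,\mathbb P(c_t\ge j)+X^{-2}.$$
Sum over $t\le T$ and $j\le\min\{n_0,T\}$, and use $\sum_tc_t\le2T$. This gives
$$\mathbb EZ\le(4e^2T+1)/R_0\le31T/R_0.\tag{6}$$

**The algorithm learns little.** Define a *transcript* containing the algorithm's coins, all tokens, all flags and the comparison results. In addition, just before a flagged solution enters its $(n_0+1)$-th comparison, we write its progress in the transcript. The flags and written values are not shown to the algorithm.

Define a second joint law $\mathbb P_0$ of $\Xi$ and the transcript by changing these rules only.

- Each written progress is uniform on $\{0,\dots,rw\}$.
- A comparison is a fair coin if it involves a flagged solution whose progress has not been written.
- Every other comparison uses the scores determined by the transcript.

Under $\mathbb P_0$, the transcript is independent of $\Xi$.

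At most $Z/n_0$ values are written, each contributing $\ln(rw+1)\le\ln X$ to the relative entropy. At most $Z$ comparisons fall under the second rule, each contributing at most $4\Delta^2$. The chain rule and (6) give, for an absolute constant $C_1$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\Big(\frac{\ln X}{n_0}+4\Delta^2\Big)\mathbb EZ\le\frac{C_1\Delta^2T\log^2X}{R}.\tag{7}$$

**The algorithm must learn much.** Let $E_1$ be the event that some generated solution has true progress $rw$. Success implies $E_1$. Under $\mathbb P_0$, the record of which call supplied each token is independent of $\Xi$. Therefore
$$\mathbb P(E_1)\ge0.4,\qquad\mathbb P_0(E_1)\le T2^{-rw}\le2^{-0.4k_0}.$$

Let $E_2$ be the event that every hard slot contains the last position of some prefix submitted to the generator. If a hard slot contains no such position, every solution takes all its tokens in that slot from a single call. Success then requires some call whose pre-drawn tokens in that slot are all good. The probability that any call and hard slot have this property is at most $Tr2^{-w}\le1/X$. Therefore
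$$\mathbb P(E_2)\ge0.4,\qquad\mathbb P_0(E_2)\le(T/N)^r.$$
The second bound holds because, under $\mathbb P_0$, the cuts are independent of the hard slots.

If $H\ge X^6$, then $N\ge H/X$, so $T/N\le H^{-2/3}$. Since $r\ge k_0/(8\log X)$, we obtain
$$\log\frac1{\mathbb P_0(E_2)}\ge\frac{k_0\log H}{12\log X}.$$
Take $E=E_2$ in this case, and $E=E_1$ when $H<X^6$. In both cases $\mathbb P(E)\ge0.4$ and
$$\log\frac1{\mathbb P_0(E)}\ge I:=\max\Big\{0.4k_0,\ \frac{k_0\log H}{15\log X}\Big\}\ge24.$$
The data-processing inequality yields
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge(0.4I-1)\ln2\ge I/5.$$
Together with (7), this gives $T\ge cRk_0\log H/(\Delta^2\log^3X)$. ∎

## B Examples for understanding the assumptions

**Example B.1 (hidden grades).** Suppose that each solution has an unobserved grade $f(y)\in\{0,\dots,S\}$, equal to $S$ exactly for correct solutions, and that $y\succ z$ whenever $f(y)>f(z)$. Suppose also that every incorrect solution has some prefix whose completion gets a higher grade with probability at least $q$.

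Then $A_i=G_i=\{f\ge i-1\}$, for $1\le i\le S+1$, is a ladder. Indeed, a solution in $G_{i-1}$ either already lies in $A_i$, and serves as its own prefix, or has an improving prefix. Theorem 2.3 applies, although the position of that prefix may depend arbitrarily on the solution.

**Example B.2 (a hidden workflow).** Suppose that a solution works through $S$ sub-problems in order, and is correct exactly when it solves them all. The end of each sub-problem, and whether it was solved, are determined by the text up to that point but are unknown to the algorithm. After any text that has just solved the first $i-1$, the $i$-th is solved with probability $p_i\ge q$. Assume that $y\succ z$ whenever $y$ solves more sub-problems before its first failure than $z$ does.

The value just after solving $i$ sub-problems is $v_i=p_{i+1}\cdots p_S$. Given $u$ with $V(u)>0$, let $i$ be least with $v_i\ge\min\{2V(u),1\}$. Every incorrect $z$ with $\mathrm{peak}(z)<2V(u)$ solves fewer than $i$ sub-problems. If $i=0$, there is no such $z$.

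Otherwise $v_i\le v_{i-1}/q<2V(u)/q$. A completion of $u$ therefore solves the first $i$ sub-problems with probability at least $\min\{1,V(u)/v_i\}\ge q/2$. So Assumption 3.1 holds with $R=2/q$. Taking $p=\min\{q^S,1/2\}$, Theorem 3.3 gives $\tilde O(S\log H/(q\Delta^2))$ calls.

**Example B.3 (coarse partial credit).** Suppose that Assumption 2.1 holds and $V(ux)\le\beta V(u)$ for every prefix $u$ and token $x$. The latter is the action-level coverage condition of [4, 5]. Suppose also that $y\succ z$ whenever $\mathrm{peak}(y)\ge\kappa\,\mathrm{peak}(z)$, for some $\kappa>1$.

Fix $u$ with $V(u)>0$. If $2\kappa V(u)>1$, a completion is correct with probability greater than $1/(2\kappa)$.

Otherwise, stop the martingale $V$ when it first reaches $2\kappa V(u)$. Its value at that time is at most $2\beta\kappa V(u)$, and it ends at zero if it never gets there. By optional stopping, it gets there with probability at least $1/(2\beta\kappa)$. The resulting completion is preferred to every $z$ with $\mathrm{peak}(z)<2V(u)$.

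Thus $R=2\beta\kappa$ is valid, and $\tilde O(\beta\kappa\log(1/p)\log H/\Delta^2)$ calls suffice. No decomposition into steps is assumed.
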